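# When an Asymptotically Optimal Second Wave Is Worse Than None

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higbee (2026) uses a flat prior to design the second wave of an experiment for constrained policy choice. In each fixed problem, the method approaches the optimal Bayes regret under a uniform prior on a ball as the radius $K$ grows. We determine how far this guarantee can be strengthened. We work in the Gaussian limit experiment with $\ell\ge5$ parameters and measure $K$ in first-wave standard errors. With $m$ weakly binding constraints, the method's regret can be $(1+o(1))m/4$ times the worst-case regret of discarding the second wave, and the constant $1/4$ is sharp. Its largest optimality gap, in units of the first-wave regret bound, has exact order $\ell^2/(\ell+K^2)+\ell/(\ell+K)$. The guarantee is therefore uniform over problems if and only if $K/\ell\to\infty$. Among procedures that do not know $K$, the first term can be removed, but the rate $\ell/K$ cannot be improved.

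## 1 Introduction

A decision maker who pays for a second wave of data expects it to improve the final policy. When the design of that wave is fixed in advance, pooling the waves reduces the variance of every estimate. When the design responds to the first wave, the pooled estimates are biased. A Bayesian still gains on average under the prior, but a flat prior supplies no such average.

Higbee (2026) proposes a tractable flat-prior method for designing the second wave when welfare is strongly concave and the policy is constrained. The method concentrates on the margins of the policy that the first wave suggests will be used. Its justification, Theorem 3 of that paper, compares it with the Bayes optimal procedure under a uniform prior on a ball of radius $K$. For a fixed problem, the difference in regret vanishes as first the sample size and then $K$ grow. The theorem gives no rate, and worst-case regret is left open.

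This paper gives sharp bounds on both. We work in the limit experiment, with $\ell$ parameters and $K$ measured in first-wave standard errors. Our unit of regret is $R_1$, a bound on the regret of the plug-in policy that ignores the second wave. In all of our examples, $R_1$ is exactly that policy's worst-case regret.

We first show that the second wave can do substantial harm. With $m$ weakly binding constraints, the method's regret can be $(1+o(1))mR_1/4$, and it cannot be asymptotically larger. The harm persists on average. Under any spherically symmetric log-concave prior, the leading term is multiplied by the fraction of first-wave variance that the prior removes. A prior that is negligible for estimation can thus be decisive once the design is adaptive.

We then find the uniform rate in Higbee's theorem. For $\ell\ge5$, the largest optimality gap, divided by $R_1$, has order
$$\frac{\ell^2}{\ell+K^2}+\frac{\ell}{\ell+K}.$$
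It vanishes exactly when $K/\ell\to\infty$. If there is no design to choose, $K/\sqrt\ell\to\infty$ is enough. Between these two scales the prior variance of every coordinate diverges, yet the method's Bayes regret can be an unbounded multiple of $R_1$.

Our last main result is a lower bound for all two-wave procedures. There is a problem in which every procedure that does not know $K$ has a gap of order at least $\ell/K$ along a sequence of radii tending to infinity. A simple procedure that uses the center of the ball attains order $\ell/(\ell+K)$ at all radii. Higbee's method therefore has the best possible rate for large $K$, and can be improved by an unbounded factor when $K/\ell\to0$ and $\ell\to\infty$.

The harm also arises in a familiar design. In a trial that revisits half of its sites, eight sites are enough for the method to do worse than discarding the second wave. Adding noise to the first-wave estimates at the design stage controls this harm and preserves Higbee's guarantee.

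### 1.1 Related Literature

The decision problem and the method are due to Higbee (2026), whose limit experiment extends Hirano and Porter (2023). Our results are consistent with that paper's theorems, which hold the problem fixed. Cai and Rafi (2024) and Yamin (2026) study two-wave designs whose pilots are too small to estimate variances well. In our limit experiment all variances are known.

Bias from adaptive sampling is well known. Graf, Gutjahr and Brannath (2016) study the largest bias and mean squared error in two-stage trials, and Nie et al. (2018) study the sign of the bias in bandits. The closest results are those of Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023). They show that adversarially chosen covariates can inflate the squared error of one regression coefficient, relative to its nominal variance, by a factor of the order of the dimension, up to logarithms. Lin et al. bound this factor by the number of adaptive covariates, again up to logarithms. Theorem 1 rests on the same accumulation of small biases. What we add is that the welfare-maximizing design itself produces this accumulation, that regret rises relative to using less data, and the exact constant and dependence on the prior.

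Stone (1976) and Dawid (1994) describe the hazards of flat priors and of selection in Bayesian inference. Komiyama (2022) shows that Bayes optimal best-arm identification can have poor frequentist regret. Simchowitz et al. (2021) bound the cost of a misspecified prior in terms of total variation distance. We know of no earlier counterpart to the uniform rate in Theorem 2 or the lower bound in Theorem 3. The use of noise to limit selection bias is borrowed from Russo and Zou (2016) and Tian and Taylor (2018).

### 1.2 Outline

Section 2 sets out the limit experiment. Section 3 bounds the harm from the second wave. Section 4 gives the uniform rate and the lower bound for all procedures. Section 5 treats a multi-site trial. Proofs are in the appendices.

## 2 Environment and decision problem

### 2.1 Welfare and regret

The parameter is $h\in\mathbb R^\ell$. The policy $c$ lies in a cone $\mathcal G\subseteq\mathbb R^k$ defined by $m$ linearly independent homogeneous inequalities, which are the weakly binding constraints. Welfare is $c'Ah-\frac12\|c\|^2$ for a nonzero matrix $A$. Higbee's limiting objective takes this form after restricting the policy to the span of the feasible cone and rescaling it so that the Hessian is the identity.

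The optimal policy $\Gamma(h)$ is the projection of $Ah$ onto $\mathcal G$. Optimal welfare and regret are
$$f(h)=\tfrac12\|\Gamma(h)\|^2,\qquad L(c,h)=f(h)-c'Ah+\tfrac12\|c\|^2 .$$
Lemma 1 in Appendix A shows that for every estimate $y$,
$$L(\Gamma(y),h)\le\tfrac12\|A(y-h)\|^2. \tag{1}$$

### 2.2 The data-generating process

We choose units in which first-wave information is the identity, and identify a second-wave design with its information matrix $M$. The feasible designs form a compact set $\Delta$ of positive semidefinite matrices. The data are
$$X=h+Z,\qquad Y=Mh+M^{1/2}\xi,$$
where $Z$ and $\xi$ are independent $N(0,I)$ vectors. A *problem* is a triple $(A,\mathcal G,\Delta)$. A *procedure* $p$ chooses $M$ from $(X,U)$ and $c$ from $(X,Y,U)$, where $U$ is independent randomization.

Write $T=(I+M)^{-1}$. The pooled estimate $\hat h=T(X+Y)$ has error
$$e=\hat h-h=TZ+TM^{1/2}\xi. \tag{2}$$
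Given the design, the last term has covariance $T-T^2$.

Define
$$R_1=\tfrac12\operatorname{tr}(AA').$$
By (1), the first-wave policy $\Gamma(X)$ has expected regret at most $R_1$ at every $h$. So does $\Gamma(\hat h)$ under any fixed design. If some $Ah$ is interior to $\mathcal G$, then $R_1$ equals the worst-case regret of $\Gamma(X)$, by dominated convergence along $th$ as $t\to\infty$. This condition holds in every example below.

### 2.3 The flat-prior method

Higbee's method chooses the design
$$M(x)\in\arg\max_{M\in\Delta}\ \mathbb E f\big(x+(I-T)^{1/2}\xi\big) \tag{3}$$
at $x=X$, followed by the policy $\Gamma(\hat h)$. We call this procedure $p^\flat$ and break ties lexicographically in $M$. None of our lower bounds depends on how ties are broken.

Let $\mathcal R(p,h)$ be expected regret at $h$. Let $\mathcal R_q(p)$ be its average under a prior $q$, and let $\mathcal R_q^*=\inf_p\mathcal R_q(p)$. The normalized optimality gap is
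$$\operatorname{gap}_q(p)=\frac{\mathcal R_q(p)-\mathcal R_q^*}{R_1}.$$
The subscript $K$ denotes the uniform prior on $B_K=\{\|h\|\le K\}$. In the limit experiment, Higbee's optimality result says that $\operatorname{gap}_K(p^\flat)\to0$ as $K\to\infty$ for each problem.

## 3 Regret of the flat-prior method

### 3.1 The harm from a second wave

We measure the strength of a prior by
$$\iota_q=\frac1\ell\,\mathbb E\big\|\mathbb E[Z\mid X]\big\|^2=1-\frac1\ell\,\mathbb E\big\|h-\mathbb E[h\mid X]\big\|^2 .$$
This is the fraction of first-wave variance that the prior removes. It equals $1/(1+\tau^2)$ for the prior $N(0,\tau^2I)$ and $1$ for a point mass.

**Theorem 1 (Harm from the second wave).** *Let $q$ range over spherically symmetric log-concave priors, including the point mass at zero.*

1. *In every problem with $m$ weakly binding constraints,*
$$\frac{\mathcal R_q(p^\flat)}{R_1}\le1+\iota_q\frac{(\sqrt m+1)^2}{4},\qquad \sup_h\frac{\mathcal R(p^\flat,h)}{R_1}\le1+\frac{(\sqrt m+1)^2}{4}.$$
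*Both bounds also hold with $\ell$ in place of $m$.*

2. *There are constants $\gamma_m>0$ with $\gamma_m/m\to1/4$ and the following property. Whenever $2\le m<\ell$, some problem with $m$ weakly binding constraints and finitely many designs satisfies, for every such $q$,*
$$\frac{\mathcal R_q(p^\flat)}{R_1}\ge\operatorname{gap}_q(p^\flat)\ge\gamma_m\,\iota_q .$$

The constraints drive the example. Information about an instrument that must be nonnegative is worth more when its first-wave estimate is higher. The method therefore matches precision to the ranks of the estimates, and the chosen design encodes almost the entire direction of the first-wave error. Pooling passes this error on to one further instrument, which accounts for most of the welfare at stake.

The example is not an artifact of the limit. Appendix E embeds it in a Gaussian regression model that satisfies Higbee's assumptions, and shows that the regret of the feasible finite-sample method converges to that of $p^\flat$.

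### 3.2 A randomized design

Let $p^s$ solve (3) at $x=X+s\xi^\circ$, where $\xi^\circ\sim N(0,I)$ is drawn by the decision maker. The policy is still $\Gamma(\hat h)$, computed from the unperturbed data.

**Proposition 1.** *For every fixed problem and $s\ge0$, we have $\operatorname{gap}_K(p^s)\to0$ as $K\to\infty$, and*
$$\sup_h\frac{\mathcal R(p^s,h)}{R_1}\le1+\frac{(\sqrt m+1)^2}{4(1+s^2)}.$$
*In the problem of Theorem 1(2), the left side is at least $\gamma_m/(1+s^2)$.*

Higbee's guarantee is thus compatible with a worst-case bound arbitrarily close to $R_1$. Within this family, noise of order $\sqrt m$ standard errors is necessary and sufficient for a bound that does not grow with $m$.

## 4 Limits of asymptotic optimality

In this section $\ell\ge5$. The symbols $\kappa$, $C$ and $\tau_0$ denote positive universal constants.

### 4.1 The uniform rate

Let $G(\ell,K)$ be the supremum of $\operatorname{gap}_K(p^\flat)$ over all problems with $\ell$ parameters.

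**Theorem 2 (Uniform rate).**

1. *For all $K>0$,*
$$\kappa\left(\frac{\ell^2}{\ell+K^2}+\frac{\ell}{\ell+K}\right)\le G(\ell,K)\le C\left(\frac{\ell^2}{\ell+K^2}+\frac{\ell}{\ell+K}\right).$$
*For each $\ell$, a single problem satisfies the lower bound at every $K$. If $K\ge\ell$, then $G(\ell,K)\le30\ell/K$.*

2. *If $\ell\to\infty$ and $K/\ell\to0$, then*
$$G(\ell,K)=(1+o(1))\frac{\ell^2}{4(\ell+K^2)}.$$

3. *If $\Delta$ contains only one design, then $\operatorname{gap}_K(p^\flat)\le\min\{1,30\sqrt\ell/K\}$.*

For example, let $K=\ell^{3/4}$. If the design is fixed, the flat prior costs a vanishing fraction of $R_1$. If the design is chosen, Bayes regret can be about $\sqrt\ell\,R_1/4$, although discarding the second wave would guarantee $R_1$.

### 4.2 A lower bound for all procedures

A procedure tailored to one radius can make the gap at that radius arbitrarily small. A lower bound must therefore involve several radii. Let $K_\tau$ be a random radius with $K_\tau^2/\tau^2\sim\chi^2_{\ell+2}$. We allow the procedure to depend on $\tau$, so that it knows the radius up to a relative error of order $\ell^{-1/2}$.

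**Theorem 3 (Lower bound).**

1. *For each $\ell$ there is a problem in which every procedure $p$ satisfies, for all $\tau\ge\tau_0$,*
$$\mathbb E\operatorname{gap}_{K_\tau}(p)\ge\kappa\,\mathbb E\frac{\ell}{\ell+K_\tau},\qquad\text{and also}\qquad\limsup_{K\to\infty}\frac K\ell\operatorname{gap}_K(p)\ge\kappa .$$

2. *If $\tau\to\infty$ and $\tau/\sqrt\ell\to0$, there is a sequence of problems with $\inf_p\mathbb E\operatorname{gap}_{K_\tau}(p)\to1$.*

3. *Consider the procedure that follows $p^\flat$ when $\|X\|\ge\ell$ and chooses $\Gamma(X)$ otherwise. In every problem and for every $K>0$, its gap is at most $C\ell/(\ell+K)$.*

Parts 1 and 3 identify $\ell/(\ell+K)$ as the unavoidable part of the rate in Theorem 2, in the averaged sense stated. Part 2 gives the exact constant for radii between $\sqrt\ell$ and $\ell$. In those problems the Bayes benchmark is $o(R_1)$ on average, while no procedure without knowledge of $K$ improves on $R_1$ by a fixed fraction.

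These lower bounds exploit the sharp edge of the uniform prior and use a nonconvex set of designs. Both are allowed in Higbee's framework. We do not claim that Theorem 3 extends to smooth priors or convex design sets.

## 5 Application to a multi-site trial

There are $\ell=m$ sites with effects $h_1,\dots,h_m$. The decision maker chooses a common adjustment $c_0\in\mathbb R$ and site supplements $c_j\ge0$. Welfare is
$$\frac{c_0}{\sqrt m}\sum_{j=1}^m h_j+\varepsilon\sum_{j=1}^m c_jh_j-\tfrac12\|c\|^2,\qquad\varepsilon>0,$$
so $R_1=(1+m\varepsilon^2)/2$. The waves have equal size, and the first is spread evenly across sites. A design is $M=\operatorname{diag}(d_1,\dots,d_m)$ with $d_j\ge0$ and $\sum_jd_j=m$.

For even $m$, let $\Lambda_m$ be the sum of the largest $m/2$ of $m$ independent standard normals, minus the sum of the others.

**Proposition 2.**

1. *Let $m$ be even, and suppose the second wave must be spread evenly over half of the sites. The method revisits the sites with the highest estimates. Whenever $h_1=\dots=h_m$,*
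$$\frac{\mathcal R(p^\flat,h)}{R_1}\ge\frac{5+\mathbb E\Lambda_m^2/m}{9(1+m\varepsilon^2)}.$$
*If $m\to\infty$ and $m\varepsilon^2\to0$, this is at least $(1+o(1))\,2m/(9\pi)$. Revisiting any fixed half gives regret at most $2R_1/3$ at every $h$.*

2. *If all allocations are feasible and $\varepsilon^2=1/m$, then $\mathcal R(p^\flat,0)/R_1\ge\frac12(\sqrt m/41-1)_+^2$.*

The four largest expected order statistics of eight standard normals are $1.4236$, $0.8522$, $0.4728$ and $0.1525$ (Harter, 1961). Hence $\mathbb E\Lambda_8>5.8$, and the bound in part 1 exceeds one for $m=8$ and $\varepsilon\le1/20$. Part 2 shows that linear growth also occurs with a convex design set.

These examples do not bear on the gains that Higbee reports for Progresa. That application has three weakly binding constraints, for which Theorem 1 bounds limiting regret by $2.87R_1$.

## References

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22.

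Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42.

Cai, Y. and A. Rafi (2024). On the performance of the Neyman allocation with small pilots. *Journal of Econometrics* 242.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes 24.

Graf, A. C., G. Gutjahr and W. Brannath (2016). Precision of maximum likelihood estimation in adaptive designs. *Statistics in Medicine* 35.

Harter, H. L. (1961). Expected values of normal order statistics. *Biometrika* 48.

Higbee, S. D. (2026). Experimental design for policy choice. arXiv:2609.10971.

Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Hoeffding, W. (1953). On the distribution of the expected values of the order statistics. *Annals of Mathematical Statistics* 24.

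Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Lin, L., M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Nie, X., X. Tian, J. Taylor and J. Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

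Simchowitz, M., C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík and R. E. Schapire (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Stone, M. (1976). Strong inconsistency from uniform priors. *Journal of the American Statistical Association* 71.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics* 46.

Yamin, J. C. (2026). When and how to pilot: design rules for two-wave experiments. arXiv:2607.16982.

## A Proof of Theorem 1

We use three standard facts in the appendices.

- Linear images of log-concave laws are log-concave (Prékopa, 1973).
- If $h$ has a log-concave prior and $X\mid h\sim N(h,I)$, then $\operatorname{Cov}(h\mid X)\preceq I$ (Brascamp and Lieb, 1976).
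- A 1-Lipschitz function of a standard normal vector has variance at most one, and exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/2}$.

Write $\rho=\|X\|$ and $\omega=X/\rho$. Under a spherically symmetric prior, $\omega$ is uniform on the sphere and independent of $\rho$. If $p_X$ is the density of $X$, then
$$\mu(x):=\mathbb E[Z\mid X=x]=-\nabla\log p_X(x)=\psi(\|x\|)\,x/\|x\|$$
for a scalar function $\psi$ (see Brown, 1971; Stein, 1981). Thus $\mathbb E\psi(\rho)^2=\ell\iota_q$ and $\mathbb E\mu\mu'=\iota_qI$. Differentiation gives
$$I-\operatorname{Cov}(h\mid X)=\nabla\mu(X)=\psi'(\rho)\,\omega\omega'+\frac{\psi(\rho)}{\rho}(I-\omega\omega'). \tag{4}$$
For a log-concave prior, it follows that $0\le\psi'\le1$ and $0\le\psi(r)\le r$.

**Lemma 1.** *For $c\in\mathcal G$ and $d=c-\Gamma(y)$,*
$$L(c,h)-L(\Gamma(y),h)\ge\tfrac12\|d\|^2+d'A(y-h).$$
*In particular, (1) holds.*

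*Proof.* The left side exceeds the right by $d'(\Gamma(y)-Ay)$. This is nonnegative because $\Gamma(y)$ is the projection of $Ay$ onto a convex set. To obtain (1), take $c=\Gamma(h)$ and bound the right side below by its minimum over $d$. ∎

**Lemma 2.** *Suppose the design is a function of a statistic $S$ of $(X,U)$, and put $\mu_S=\mathbb E[Z\mid S]$. Suppose $\operatorname{Cov}(Z\mid S)\preceq I$ and $\mathbb E\mu_S\mu_S'\preceq\iota P$, where $P$ is an orthogonal projection of rank $r$. Then*
$$\mathbb E L(\Gamma(\hat h),h)\le R_1\big[1+\iota(\sqrt r+1)^2/4\big].$$

*Proof.* By (2),
$$\mathbb E[ee'\mid S]=T\mu_S\mu_S'T+T\operatorname{Cov}(Z\mid S)T+T-T^2\preceq T\mu_S\mu_S'T+I.$$
Hence (1) gives
$$\mathbb E[L(\Gamma(\hat h),h)\mid S]\le R_1+\tfrac12\|AT\mu_S\|^2. \tag{5}$$
The operator norms of $2T-I$ and $A$ are at most $1$ and $\sqrt{2R_1}$, respectively. Therefore
$$\|AT\mu_S\|\le\tfrac12\|A\mu_S\|+\tfrac12\sqrt{2R_1}\,\|\mu_S\|.$$
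Since $\mathbb E\|A\mu_S\|^2\le2\iota R_1$ and $\mathbb E\|\mu_S\|^2\le\iota r$, Minkowski's inequality completes the proof. ∎

*Proof of Theorem 1(1).* Let $V$ be the subspace on which all $m$ constraints bind. Since $\mathcal G=V\oplus(\mathcal G\cap V^\perp)$, we can write
$$f(h)=\tfrac12\|P_VAh\|^2+f_0(P_{V^\perp}Ah),$$
where $P_V$ and $P_{V^\perp}$ are orthogonal projections. In (3), the first term contributes a function of $x$ alone plus a function of $M$ alone. The design therefore depends on $X$ only through $S=PX$, where $P$ projects onto the row space of $P_{V^\perp}A$. The rank of $P$ is at most $\min\{m,\ell\}$.

The vector $(I-P)Z$ is independent of $(Ph,PZ)$, and $Ph$ is log-concave. Hence
$$\operatorname{Cov}(Z\mid S)=I-P+\operatorname{Cov}(Ph\mid PX)\preceq I.$$
Also $\mu_S=\mathbb E[P\mu(X)\mid S]$, so $\mathbb E\mu_S\mu_S'\preceq\iota_qP$ by Jensen's inequality. Lemma 2 gives the first bound. At a fixed $h$ we have $\mu_S=PZ$, and Lemma 2 applies with $\iota=1$. ∎

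*Proof of Theorem 1(2).* **The problem.** Index coordinates by $0,\dots,\ell-1$, with basis vectors $\mathbf e_j$, and put $\varepsilon=1/m$. Let $\mathcal G=\mathbb R\times\mathbb R_+^m$ and $Ah=(h_0,\varepsilon h_1,\dots,\varepsilon h_m)$. Then
$$f(h)=\tfrac12h_0^2+\tfrac{\varepsilon^2}{2}\sum_{j=1}^m(h_j)_+^2,\qquad R_1=\tfrac12(1+\varepsilon).$$
Let $a=(a_1,\dots,a_m)$ list the expected order statistics of $m$ independent standard normals in increasing order. For each permutation $\sigma$ of $\{1,\dots,m\}$, define
$$u_\sigma=\sum_{j=1}^m\frac{a_{\sigma(j)}}{\|a\|}\mathbf e_j,\qquad N_\sigma=(1-\varepsilon)(\mathbf e_0u_\sigma'+u_\sigma\mathbf e_0')+\varepsilon\sum_{j=1}^m\frac{\sigma(j)}{m+1}\mathbf e_j\mathbf e_j' .$$
The operator norm of $N_\sigma$ is at most $1-\varepsilon+\varepsilon m/(m+1)<1$. Thus $T_\sigma=(I-N_\sigma)/2$ has eigenvalues in $(0,1)$, and $M_\sigma=T_\sigma^{-1}-I$ is positive definite. Let $\Delta=\{M_\sigma\}$.

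**The chosen design.** For $\zeta\sim N(0,1)$, let $g(x,v)=\frac12\mathbb E(x+\sqrt v\,\zeta)_+^2$. With $\Phi$ the normal distribution function,
$$\partial_vg(x,v)=\tfrac12\Phi(x/\sqrt v), \tag{6}$$
which is strictly increasing in $x$. The criterion (3) equals
$$\frac{x_0^2}{2}+\frac14+\varepsilon^2\sum_{j=1}^m g\Big(x_j,\ \frac12+\frac{\varepsilon\,\sigma(j)}{2(m+1)}\Big).$$
If $x_i<x_j$ and $\sigma(i)>\sigma(j)$, then (6) shows that exchanging $\sigma(i)$ and $\sigma(j)$ strictly raises it. Almost surely, the unique maximizer therefore sets $\sigma(j)$ equal to the rank of $X_j$ among $X_1,\dots,X_m$.

**The gap.** By (2), the conditional bias of $\hat h_0$ is
$$\beta(X)=\mathbb E[\hat h_0-h_0\mid X]=\mathbf e_0'T_\sigma\mu(X)=\tfrac12\psi(\rho)\big(\omega_0-(1-\varepsilon)u_\sigma'\omega\big).$$
Here $\sigma$ depends only on $\omega$. Represent $\omega$ as the direction of a standard normal vector $\xi$, whose length is independent of its direction. Then
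$$\mathbb E\beta^2=\frac{\ell\iota_q}{4}\cdot\frac1\ell\,\mathbb E\big(\xi_0-(1-\varepsilon)u_{\sigma(\xi)}'\xi\big)^2\ge\frac{\iota_q}{4}\big(1+(1-\varepsilon)^2\|a\|^2\big).$$
The inequality holds because $u_{\sigma(\xi)}'\xi$ is independent of $\xi_0$ and has mean $\|a\|$.

The instrument $c_0$ is unconstrained and enters regret only through $\frac12(c_0-h_0)^2$. Replacing $c_0=\hat h_0$ by $\hat h_0-\beta(X)$ lowers Bayes regret by $\frac12\mathbb E\beta^2$. Thus $\operatorname{gap}_q(p^\flat)\ge\gamma_m\iota_q$, where
$$\gamma_m=\frac{1+(1-1/m)^2\|a\|^2}{4(1+1/m)}.$$

It remains to check the classical fact that $\|a\|^2/m\to1$ (Hoeffding, 1953). Jensen's inequality gives $\|a\|^2\le m$. For $t\in(0,1)$, the order statistic of rank $j=\lceil tm\rceil$ converges in probability to $\Phi^{-1}(t)$. Its second moment is at most $m/\min\{j,m-j+1\}$, which is bounded, so its mean also converges. Fatou's lemma gives $\liminf\|a\|^2/m\ge\int_0^1\Phi^{-1}(t)^2dt=1$. ∎

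## B Proof of Theorem 2

### B.1 The uniform prior

Let $\alpha(r)=\Pr(x+\xi\in B_K)$ for $\|x\|=r$. Under the uniform prior, $X$ has density $\alpha(\|x\|)/\operatorname{vol}(B_K)$, and $\rho$ has density
$$p_\rho(r)=\ell r^{\ell-1}K^{-\ell}\alpha(r).$$
For $t\ge0$ and $K\ge\ell$,
$$\alpha(K+t)\le e^{-t^2/2},\qquad \ell(K+t)^{\ell-1}K^{-\ell}\le\frac\ell K\,e^t. \tag{7}$$
The first inequality holds because the ball lies in a half-space at distance $t$ from $x$. Define $D_K=\mathbb E\psi'(\rho)\in[0,1]$.

**Lemma 3.** *Let $\ell\ge5$. There is a universal $\kappa_0>0$ such that, for all $K>0$,*
$$\max\Big\{\frac{\ell^2}{\ell+K^2},\ \frac{\kappa_0\ell}{\ell+K}\Big\}\le\ell\iota_K\le1+\frac{\ell^2}{\ell-4+K^2},$$
$$D_K\ge\max\Big\{\frac{\ell^2}{\ell^2+K^2},\ \frac{\kappa_0\ell}{\ell+K}\Big\}-\frac{2\ell}{K^2}.$$

*Proof.* **Two identities.** We have $-p_\rho'/p_\rho=\psi(r)-(\ell-1)/r$. Let $J=\int(p_\rho')^2/p_\rho$. Integration by parts gives
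$$\mathbb Ew'(\rho)=\mathbb E\big[w(\rho)\big(\psi(\rho)-(\ell-1)/\rho\big)\big]$$
for $w(r)=1/r$, for $w=\psi$, and for their linear combinations. The boundary terms vanish because $p_\rho(r)=O(r^{\ell-1})$ at zero and $p_\rho$ has a Gaussian tail. The choice $w=1/r$ gives $\mathbb E[\psi(\rho)/\rho]=(\ell-2)\mathbb E\rho^{-2}$. The choices $w=\psi$ and $w=\psi-(\ell-1)/r$ then give
$$\ell\iota_K=D_K+(\ell-1)(\ell-2)\,\mathbb E\rho^{-2},\qquad J=D_K+(\ell-1)\,\mathbb E\rho^{-2}. \tag{8}$$

**The inverse moment.** Given $h$, the variable $\rho^2$ is $\chi^2_{\ell+2N}$, where $N$ is Poisson with mean $\|h\|^2/2$. Put $v=\mathbb E[\rho^{-2}\mid h]=\mathbb E(\ell-2+2N)^{-1}$. Shifting the Poisson index gives
$$\|h\|^2v=\mathbb E\frac{2N}{\ell-4+2N}\le1-(\ell-4)v.$$
Since $\|h\|\le K$, it follows that
$$v\le\frac1{\ell-4+\|h\|^2}\le\frac{K^2\|h\|^{-2}}{\ell-4+K^2}.$$
The prior mean of $K^2\|h\|^{-2}$ is $\ell/(\ell-2)$. Substitution in (8) proves the upper bound on $\ell\iota_K$. It also gives $D_K\ge J-2\ell/K^2$ and $\ell\iota_K\ge J$.

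**Lower bounds.** By Cauchy–Schwarz, $\ell^2=(\mathbb E\,\mu(X)'X)^2\le\ell\iota_K(\ell+K^2)$. It remains to bound $J$ from below.

We have $\operatorname{Var}(\rho\mid h)\le1$, and $\mathbb E[\rho\mid h]$ is a 1-Lipschitz function of $\|h\|$. Moreover,
$$\operatorname{Var}\|h\|=\frac{K^2\ell}{(\ell+1)^2(\ell+2)}\le\frac{K^2}{\ell^2}.$$
The Cramér–Rao inequality gives $J\ge1/\operatorname{Var}\rho\ge\ell^2/(\ell^2+K^2)$. This is at least $1/2$ for $K\le\ell$.

For $K\ge\ell$, Cauchy–Schwarz and (7) give
$$\Big(\frac\ell K\alpha(K)\Big)^2=\Big(\int_K^\infty p_\rho'\Big)^2\le J\,\Pr(\rho>K)\le J\,\frac\ell K\sqrt{2\pi e}.$$
Let $\|x\|=K$. Suppose the component of $\xi$ along $x$ lies in $[-3,-2]$ and the orthogonal component has squared length at most $4(\ell-1)$. Then $\|x+\xi\|^2\le(K-2)^2+4(\ell-1)\le K^2$. By independence and Markov's inequality, $\alpha(K)\ge\frac34(\Phi(-2)-\Phi(-3))$. Hence $J\ge\kappa_0\ell/K$ for a universal $\kappa_0\le1/2$. ∎

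### B.2 The boundary of the ball

Let $\mathbb E^x$ denote expectation when $X=x$ is held fixed, $h\sim N(x,I)$, and the second wave is generated from $h$. Under this law $e\mid(Y,U)\sim N(0,T)$, and $\hat h\sim N(x,I-T)$ given the design. The regret of $\Gamma(\hat h)$ under design $M$ is therefore
$$F(x,M)=\mathbb Ef(x+\xi)-\mathbb Ef\big(x+(I-T)^{1/2}\xi\big)\in[0,R_1].$$
The design (3) minimizes $F(x,\cdot)$. By (1) and the Gaussian fourth moment formula,
$$\mathbb E^xL(\Gamma(\hat h),h)^2\le3R_1^2. \tag{9}$$

**Lemma 4.** *Let $K\ge\ell\ge1$, and let $\bar X$ be uniform on $B_K$ and independent of $U$. Any procedure $p$ with policy $\Gamma(\hat h)$ and design $M(X,U)$ satisfies*
$$\mathcal R_K(p)-\mathcal R_K^*\le\mathbb E\Big[F\big(\bar X,M(\bar X,U)\big)-\min_{M\in\Delta}F(\bar X,M)\Big]+30R_1\frac\ell K .$$

*Proof.* Write $\chi=\mathbf 1\{h\in B_K\}$. By Fubini's theorem, the Bayes regret of any procedure is
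$$\frac1{\operatorname{vol}(B_K)}\int\mathbb E^x[L(c,h)\chi]\,dx. \tag{10}$$

**Upper bound for $p$.** For $x\in B_K$, drop $\chi$ from (10). For other $x$, (9) bounds the integrand by $R_1\sqrt{3\alpha(\|x\|)}$. By (7), those $x$ contribute at most
$$\sqrt3\,R_1\frac\ell K\int_0^\infty e^{t-t^2/4}dt\le2e\sqrt{3\pi}\,R_1\frac\ell K<17R_1\frac\ell K .$$

**Lower bound for any procedure.** Fix $x$ and condition on $(Y,U)$. Let $b$ be the conditional mean of $\chi$, and let $v$ be that of $Ae\chi$. Since $e$ has conditional mean zero, $v$ is a covariance, and so $\|v\|^2\le2R_1b(1-b)$. With $d=c-\Gamma(\hat h)$, Lemma 1 gives
$$\mathbb E^x\big[(L(c,h)-L(\Gamma(\hat h),h))\chi\mid Y,U\big]\ge\tfrac b2\|d\|^2+d'v\ge-R_1(1-b).$$
Take expectations, and apply (9) on the event $\chi=0$. This yields
$$\mathbb E^x[L(c,h)\chi]\ge\min_MF(x,M)-(1+\sqrt3)R_1\sqrt{1-\alpha(\|x\|)}.$$

Let $\|x\|=K-t$ with $1\le t\le K$. Then $K^2-\|x\|^2-\ell\ge(t-1)K$, so
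$$\mathbb E\|x+\xi\|\le\sqrt{\|x\|^2+\ell}\le K-(t-1)/2.$$
Gaussian concentration gives $1-\alpha(K-t)\le e^{-(t-1)^2/8}$. The density of $K-\|\bar X\|$ is at most $\ell/K$. Hence
$$\mathbb E\sqrt{1-\alpha(\|\bar X\|)}\le(1+2\sqrt\pi)\,\ell/K.$$
Restricting (10) to $B_K$ now gives $\mathcal R_K^*\ge\mathbb E\min_MF(\bar X,M)-13R_1\ell/K$. ∎

### B.3 Completing the proof

*Proof of Theorem 2(1) and (2).* Theorem 1, with $m=\ell-1$ in the example, gives
$$\gamma_{\ell-1}\iota_K\le G(\ell,K)\le1+\iota_K(\sqrt\ell+1)^2/4. \tag{11}$$
The ratios $\gamma_{\ell-1}/\ell$ are positive and converge to $1/4$, so they are bounded away from zero. Lemma 3 then gives the lower bound in part 1. For $K\le\ell$, the upper bound follows from (11) and Lemma 3, because $\ell^2/(\ell+K^2)\ge1/2$. For $K\ge\ell$ it follows from Lemma 4, whose first term is zero for $p^\flat$.

In part 2, $\ell^2/(\ell+K^2)\to\infty$, and Lemma 3 shows that $\ell\iota_K$ is asymptotic to this quantity. Both sides of (11) are then asymptotic to one quarter of it. ∎

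*Proof of Theorem 2(3).* The gap is at most one because regret under a fixed design is at most $R_1$. The statistic $\hat h$ is sufficient, and differences in regret are affine in $h$. The Bayes policy is therefore $\Gamma(\bar h)$, where $\bar h=\mathbb E[h\mid\hat h]$, and
$$\mathcal R_K(p^\flat)-\mathcal R_K^*=\mathbb EL(\Gamma(\hat h),\bar h)\le\tfrac12\mathbb E\big\|A\,\mathbb E[e\mid\hat h]\big\|^2.$$
It suffices to show that $\mathbb E(\mathbb E[a'e\mid\hat h])^2\le30\sqrt\ell/K$ for each unit vector $a$.

Put $\zeta=a'e/\sqrt{a'Ta}$ and $w=Ta/\sqrt{a'Ta}$, so that $0<\|w\|\le1$. Then $e^\circ=e-w\zeta$ is independent of $(h,\zeta)$. Conditioning on $e^\circ$ as well as $\hat h$, and using $a'Ta\le1$, gives
$$\mathbb E\big(\mathbb E[a'e\mid\hat h]\big)^2\le\mathbb E\big(\mathbb E[\zeta\mid h+w\zeta]\big)^2.$$
The vector $h+w\zeta$ reveals the component $h_\perp$ of $h$ orthogonal to $w$. Given $h_\perp$, the remaining component is uniform on $[-H,H]$, where $H^2=K^2-\|h_\perp\|^2$.

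Conditionally on $h_\perp$, the right side is thus the gap in the scalar problem $A=1$, $\mathcal G=\mathbb R$, $\Delta=\{0\}$ with radius $H/\|w\|$. This gap is at most $30/H$, by Lemma 4 if the radius is at least one and trivially otherwise. Finally, if $b_\ell$ is the volume of the unit ball in $\mathbb R^\ell$, then
$$\mathbb EH^{-1}=\frac{2b_{\ell-1}}{b_\ell K}\le\frac{\sqrt{2(\ell+1)/\pi}}{K}\le\frac{\sqrt\ell}K .$$
The first inequality follows from log-convexity of the gamma function. ∎

## C Proof of Theorem 3

Let $\mathcal G=\mathbb R$ and $Ah=h_0$, so that regret is $\frac12(c-h_0)^2$ and $R_1=1/2$. Fix $\eta,\nu>0$. A design selects a unit vector $u\perp\mathbf e_0$ and observes
$$y=\eta h_0+u'h+\nu\zeta,\qquad\zeta\sim N(0,1).$$
Equivalently, $M=\nu^{-2}(\eta\mathbf e_0+u)(\eta\mathbf e_0+u)'$. Put $t_0=1-\eta^2/(1+\eta^2+\nu^2)$.

**Procedures that do not know the radius.** The mixture of the uniform priors over $K_\tau$ has density proportional to $\int_{\|h\|}^\infty Ke^{-K^2/(2\tau^2)}dK$, so it is $N(0,\tau^2I)$. Under this prior, the first-wave posterior is Gaussian with covariance $vI$, where $v=\tau^2/(1+\tau^2)$. The final posterior variance of $h_0$ is the same for every $u$. Hence every procedure satisfies
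$$\frac{\mathbb E\mathcal R_{K_\tau}(p)}{R_1}\ge v-\frac{v^2\eta^2}{v(1+\eta^2)+\nu^2}\ge vt_0\ge t_0-\tau^{-2}. \tag{12}$$

**A procedure that knows the radius.** Under the uniform prior on $B_K$, let $u$ be the direction of $X-X_0\mathbf e_0$. For a constant $b$, choose
$$c=\mathbb E[h_0\mid X]+b\big(y-\mathbb E[y\mid X]\big).$$
With $w=(1-b\eta)\mathbf e_0-bu$, equation (4) gives
$$\mathbb E[(c-h_0)^2\mid X]=w'\operatorname{Cov}(h\mid X)w+b^2\nu^2\le\|w\|^2+b^2\nu^2-\psi'(\rho)(w'\omega)^2.$$
The variable $w'\omega=(1-b\eta)\omega_0-b\sqrt{1-\omega_0^2}$ is independent of $\rho$. By symmetry of $\omega_0$, its second moment is at least $b^2(1-1/\ell)$. Therefore
$$\frac{\mathcal R_K^*}{R_1}\le(1-b\eta)^2+b^2(1+\nu^2)-b^2(1-1/\ell)D_K. \tag{13}$$

*Proof of part 1.* Take $\eta=\nu=1$ and $b=1/3$. Then $t_0=2/3$, and the right side of (13) is at most $t_0-\frac4{45}D_K$. Since $\mathbb EK_\tau^{-2}=1/(\ell\tau^2)$, inequality (12) and Lemma 3 give
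$$\mathbb E\operatorname{gap}_{K_\tau}(p)\ge\frac{4\kappa_0}{45}\,\mathbb E\frac{\ell}{\ell+K_\tau}-\frac2{\tau^2}.$$
By Jensen's inequality, the expectation on the right is at least $1/(1+\tau)$. The first claim follows with $\kappa=2\kappa_0/45$ and a universal $\tau_0$.

Suppose the second claim fails. Then there are $\kappa'\in(0,\kappa)$ and $K_0$ such that $\operatorname{gap}_K(p)\le\kappa'\ell/(\ell+K)$ for all $K\ge K_0$. The function $K^\ell\mathcal R_K(p)$ is nondecreasing, so $\operatorname{gap}_K(p)=O(K^{-\ell})$ on $(0,K_0]$. The density of $K_\tau$ is $O(K^{\ell+1}\tau^{-\ell-2})$. Radii below $K_0$ therefore contribute $O(\tau^{-\ell-2})$ to the average gap. This contradicts the first claim as $\tau\to\infty$. ∎

*Proof of part 2.* By Lemma 3,
$$\delta:=\mathbb E(1-D_{K_\tau})+\frac1\ell\le\frac{\tau^2(\ell+2)}{\ell^2}+\frac2{\tau^2}+\frac1\ell\to0 .$$
Take $\eta=\delta^{1/4}$, $\nu=\eta^2$ and $b=1/\eta$. Then (13) gives $\mathbb E\mathcal R_{K_\tau}^*/R_1\le\eta^2+\delta/\eta^2=2\eta^2$. Since $t_0\ge1-\eta^2$, inequality (12) shows that every procedure has average gap at least $1-3\eta^2-\tau^{-2}$, which tends to one. The policy $\Gamma(X)$ has gap at most one. ∎

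*Proof of part 3.* Suppose $K\ge\ell$. The density of $X$ is at most $1/\operatorname{vol}(B_K)$, so $\Pr(\|X\|<\ell)\le(\ell/K)^\ell$. By (1) and Cauchy–Schwarz, the regret incurred on this event is at most $\sqrt3R_1(\ell/K)^{\ell/2}$. Together with Theorem 2(1), this bounds the gap by $32\ell/K$.

Suppose $K<\ell$. The event $\|X\|<\ell$ contributes regret at most $R_1$. By (5) with $S=X$, total regret is at most
$$2R_1+R_1\,\mathbb E\big[\|\mu(X)\|^2\,\mathbf 1\{\|X\|\ge\ell\}\big].$$
If $K\ge\ell/2$, the expectation is at most $\ell\iota_K\le5$ by Lemma 3. If $K<\ell/2$, then $\|X\|\ge\ell$ implies $\|Z\|\ge\ell/2$. Jensen's inequality then bounds the expectation by $4\ell^{-2}\mathbb E\|Z\|^4\le6$. In both cases the gap is at most $8$. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $h$, and let $P$ be as in the proof of Theorem 1(1). The design is a function of $S=P(X+s\xi^\circ)$, and $\mu_S=P(Z+s\xi^\circ)/(1+s^2)$. Lemma 2 applies with $\iota=1/(1+s^2)$ and gives the upper bound.

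For the lower bound, take $h=0$ and put $\tilde X=X+s\xi^\circ$. This vector is spherically symmetric, and $\mathbb E[Z\mid\tilde X]=\tilde X/(1+s^2)$ has mean squared length $\ell/(1+s^2)$. The bias calculation in Theorem 1(2) applies with $\tilde X$ in place of $X$ and $1/(1+s^2)$ in place of $\iota_q$.

It remains to show that the gap vanishes. Projection onto a polyhedral cone is piecewise linear. Hence there is a finite union $\mathcal N$ of hyperplanes through zero such that $f(h)=\frac12h'Qh$ on each component of its complement, with $Q$ depending on the component. Also
$$L(\Gamma(y),h)=f(h)-f(y)-\nabla f(y)'(h-y).$$
This equals $\frac12(y-h)'Q(y-h)$ when $y$ and $h$ lie in the same component. By (9) and Cauchy–Schwarz,
$$\sup_M\big|F(x,M)-\tfrac12\operatorname{tr}(QT)\big|\to0\quad\text{as }\operatorname{dist}(x,\mathcal N)\to\infty,$$
where $Q$ belongs to the component containing $x$.

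As $K\to\infty$, the distance from $\bar X$ to $\mathcal N$ diverges in probability. Thus $\sup_M|F(\bar X,M)-F(\bar X+s\xi^\circ,M)|\to0$ in probability. This supremum is bounded by $R_1$, and the first term in Lemma 4 is at most twice its expectation. Hence $\operatorname{gap}_K(p^s)\to0$. ∎

*Proof of Proposition 2.* Put $v_j=1/(1+d_j)$. Up to a term that does not depend on the design, the criterion (3) is
$$\sum_{j=1}^m\Big[\frac{1-v_j}{2m}+\varepsilon^2g(x_j,1-v_j)\Big].$$
The regret from $c_0$ alone is $(\sum_je_j)^2/(2m)$, where $e$ is the error (2).

**Part 1.** Here $v_j=1/3$ at revisited sites and $v_j=1$ elsewhere. By (6), $g(x,2/3)-g(x,0)$ is strictly increasing, so the method revisits the top half. If all effects are equal, $X$ and $Z$ have the same ranks, and
$$\sum_jv_jZ_j=\tfrac23\sum_jZ_j-\tfrac13\Lambda_m .$$
The two terms are independent, because $\Lambda_m$ depends only on deviations from the mean of $Z$. Second-wave noise adds variance $\sum_j(v_j-v_j^2)=m/9$. Therefore $\mathbb E(\sum_je_j)^2=(5m+\mathbb E\Lambda_m^2)/9$, which gives the displayed bound.

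If $Z_{\rm med}$ is the sample median, then
$$\Lambda_m=\sum_j|Z_j-Z_{\rm med}|\ge\sum_j|Z_j|-m|Z_{\rm med}|.$$
Since $\mathbb E|Z_{\rm med}|\to0$, we have $\mathbb E\Lambda_m\ge(\sqrt{2/\pi}-o(1))m$. For a fixed half, (1) bounds regret by $\frac12\operatorname{tr}(ATA')=2R_1/3$.

**Part 2.** Here $R_1=1$ and $X=Z$. Put $\Phi_j=\Phi(Z_j/\sqrt{1-v_j})$, defined by continuity at $v_j=1$. The derivative of the criterion in $d_j$ is $v_j^2(1+\Phi_j)/(2m)$. At any maximizer there is therefore a $\lambda$ with $v_j^2(1+\Phi_j)\le\lambda$ for all $j$, and equality when $d_j>0$.

Some $d_j$ is at least one, so $\lambda\le1/2$. This forces every $d_j$ to be positive. Some $d_j$ is at most one, so $\lambda\ge1/4$. Thus $v_j=\sqrt\lambda\,(1+\Phi_j)^{-1/2}$ for all $j$.

Put $\bar v=\sqrt{2\lambda/3}\le1$. The derivative of $(1+t)^{-1/2}$ is at most $-2^{-5/2}$ on $[0,1]$, so
$$(\bar v-v_j)Z_j\ge2^{-7/2}\big(\Phi_j-\tfrac12\big)Z_j\ge2^{-7/2}\big(\Phi(Z_j)-\tfrac12\big)Z_j .$$
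Since $\mathbb E[Z_j\Phi(Z_j)]=1/(2\sqrt\pi)$ and $\mathbb E|\sum_jZ_j|\le\sqrt m$, we obtain
$$-\mathbb E\sum_je_j=-\mathbb E\sum_jv_jZ_j\ge\frac m{41}-\sqrt m .$$
Jensen's inequality completes the proof. ∎

## E A finite-sample model for the examples

Consider any problem in which $\Delta$ is finite and (3) has a unique solution for almost every $x$. This covers Theorem 1(2), the lower bounds of Theorem 2, and Proposition 2(1).

Each wave has $n/2$ units. Unit $i$ receives a matrix-valued treatment $z_i$ and has outcome $y_i=z_i\theta+\epsilon_i$, with independent $\epsilon_i\sim N(0,I)$. Set $z_i=\sqrt2\,I$ in the first wave and $z_i=(2M)^{1/2}$ in the second. Welfare is $W(\pi,\theta)=\pi'A\theta-\frac12\|\pi\|^2$ on $\mathcal G$. The reference point is $(\pi_0,\theta_0)=(0,0)$, and the prior density is constant and positive near zero.

All Lagrange multipliers vanish, so the $m$ constraints bind weakly. The Gaussian likelihood, finite design set, quadratic welfare and independent linear constraints give Assumptions 1–7 of Higbee (2026). With $\theta=h/\sqrt n$ and $\pi=c/\sqrt n$, scaled regret is exactly $L(c,h)$. The scaled first-wave estimate and the second-wave score have exactly the laws of $X$ and $Y$.

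The feasible method differs from $p^\flat$ only in estimating first-wave information by the sample covariance $\hat\Sigma$ of the first-wave residuals. This matrix is independent of $X$, its law does not depend on $h$, and it converges in probability to $I$. The feasible design solves (3) with $I-T$ replaced by $\hat\Sigma^{-1}-(\hat\Sigma+M)^{-1}$. The one-step policy is
$$\Gamma\big(X+(\hat\Sigma+M)^{-1}(Y-MX)\big).$$
By continuity and uniqueness, the feasible design equals $M(X)$ with probability tending to one. The difference between this policy and $\Gamma(\hat h)$ then tends to zero in probability.

The one-step estimation error is at most a constant times $(1+\|\hat\Sigma^{-1}\|)(\|Z\|+\|\xi\|)$. Each fixed moment of this bound is bounded for large $n$, because $\hat\Sigma$ is a normalized Wishart matrix. By (1), regret is uniformly integrable. Since the scores are linear in $\theta$, the remaining parts of Higbee's Assumption 8 also hold. The scaled regret of the feasible method therefore converges to $\mathcal R(p^\flat,h)$ at every $h$, and its Bayes regret converges to $\mathcal R_K(p^\flat)$ for every $K$.
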